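\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\title{Gradient-Based Variable Selection on Random Supports:\\ Polynomial Optimality among Statistical Query Procedures\\ for Every Design with Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient learning selects variables without a parametric model, but little is known about its reach when the predictors are dependent and far outnumber the observations. We study binary classification in which the mean of the label is a function of $k$ out of $p$ predictors. This link function lies in a ball of a reproducing kernel Hilbert space and is placed on uniformly random coordinates. We construct one gradient-based method, which knows neither the design nor the link, with the following property for every such link and every design satisfying an overlap condition. Suppose that a statistical query procedure, tailored to both and computationally unbounded, screens an informative variable into a list of $o(p)$ candidates with $q$ queries of tolerance $\tau$. Then, with high probability, our method selects that variable and no noninformative one. For fixed $k$, radius and overlap constant, it uses $O(\tau^{-4}\log(pq/\tau))$ observations and, up to logarithms, time $pq\,\tau^{-O(1)}$. The control of false selections needs no assumption on the design. The proof extends the leap characterization of support recovery from product designs to dependent ones, up to polynomial factors. We also show that random placement cannot be dropped for statistical query algorithms that do not know the design.
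\end{abstract}

\section{Introduction}

A predictor is irrelevant to a smooth function exactly when the corresponding partial derivative vanishes. Gradient learning turns this fact into a method of variable selection that needs neither linearity nor additivity. \citet{mukherjee} estimated the gradient of a classifier in a reproducing kernel Hilbert space (RKHS), and \citet{ye} and \citet{yang} added penalties that make the estimate sparse. \citet{he} instead thresholded the gradient of a kernel ridge fit.

\citet{kang} developed this approach for large-margin classifiers, with the aim of combining selection consistency and fast computation. Their theory treats the dimension $p$ as fixed. Its rate is of order $n^{-c/p}$, and it assumes penalty weights that already separate the informative variables from the others. In their experiments, however, the method finds a pure interaction among 50 correlated predictors from 500 observations. This raises a question that such a theory cannot answer. For a given distribution of the predictors (the design) and a given nonlinear link, which variables can be selected efficiently, and can gradients find all of them?

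The obstacle is computational. Exhaustive search over sets of $k$ variables needs a sample size only logarithmic in $p$ \citep{comminges}, but it takes time $p^k$. The standard way to study whether this can be avoided is the statistical query (SQ) model of \citet{kearns}, in which a procedure sees the data through approximate expectations. For a pure interaction of independent predictors, SQ procedures cannot avoid it \citep{blum}. For independent, identically distributed predictors the answer is known for each link: the cost is $p$ raised to the \emph{leap} of the link \citep{abbe,joshi}. \citet{zhu} show that gradient-reweighted kernel machines exploit the same structure. There are analogues for Gaussian and spherical index models \citep{damian,latourelle}. These results rely on independence or on symmetry of the design. Other designs can behave very differently. Sparse Boolean functions become easy after a random perturbation of a product measure \citep{kalai,cornacchia} or of a suitable Markov random field \citep{chandraklivans}. General characterizations of SQ learning \citep{szorenyi,feldman} apply to any design, but they concern prediction, and their algorithms depend on the design and the function class.

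In this article we answer the question up to polynomial factors, under three conditions. The link lies in an RKHS ball. It is placed on random coordinates. Finally, each predictor keeps some randomness given all the others, a condition that we call overlap. The dependence among the predictors is otherwise arbitrary and unknown. We define when a variable is \emph{visible}, in terms of locally weighted averages of the gradient, and prove two results.
\begin{itemize}
\item One algorithm adds variables until no visible one remains, and with high probability it makes no false selection (Theorem~\ref{thm:alg}).
\item Once no variable is visible, no SQ procedure of comparable cost can reliably place any further informative variable in a short list. This holds even if the procedure knows the design and the link (Theorem~\ref{thm:sq}).
\end{itemize}
Thus gradient learning competes with the best SQ procedure on each pair of a design and a link separately (Theorem~\ref{thm:main}). For example, fix $k$ and the constants in the conditions. If polynomially many queries of constant tolerance can screen the informative variables into a list of size $o(p)$, then our method selects them exactly, from $O(\log p)$ observations and in polynomial time. Its time exponent exceeds the query exponent by at most one. To our knowledge, no such statement was known for general dependent designs.

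The idea of keeping the design arbitrary and randomizing the support is due to \citet{chandrameka}, who showed that prediction in sparse \emph{linear} regression then becomes easy. For nonlinear links some problems stay hard, so the task is to succeed on those that do not. Our method uses balancing weights \citep{zubizarreta,hirshberg}, and it imposes the balance constraints on a random sample of functions, as in \citet{calafiore}. Unlike model-X methods \citep{candes}, it needs no model for the design. It is a different estimator from the penalized one of Kang and Shin, about which we make no new claim.

Section~\ref{sec2} sets up the model and defines visibility, and Section~\ref{sec3} gives the algorithm. The theorems are stated in Section~\ref{sec4}. Section~\ref{sec5} contains examples, including one which shows that random placement is needed. Section~\ref{sec6} concludes, and the Appendix contains the proofs.

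\section{Gradient learning for classification}\label{sec2}

\subsection{Sparse Classifier}

Let $\bX\in\calX^p$ have law $P$, where $\calX\subset\mathbb{R}$ is a Borel set and $p\ge2$. We write $[p]=\{1,\dots,p\}$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(P)$. The label $Y\in\{-1,1\}$ satisfies
\[
\E(Y\mid\bX=\bx)=\eta_J(\bx)=h(x_{J_1},\dots,x_{J_k})
\]
for a \emph{link} $h:\calX^k\to[-1,1]$ and a \emph{placement} $J\in[p]^k$. Given $J$, we observe independent copies $(\bx_i,y_i)$, $i=1,\dots,n$. The target is the set $\calA$ of coordinates on which $\eta_J$ depends. The link may ignore some arguments, so $k$ is only an upper bound on $|\calA|$.

Where $|\eta_J|<1$, the population large-margin classifier is $\log\{(1+\eta_J)/(1-\eta_J)\}$ for the logistic loss and $\eta_J$ for the squared hinge loss. Hence $\calA$ is the set sought by \citet{kang}.

\subsection{Gradient-Based Formulation}

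Fix a family of features $\phi_\omega:\calX\to[-1,1]$, indexed by a random $\omega$ that we can sample. It defines the kernel $K(u,v)=\prod_{a=1}^k\E_\omega\phi_\omega(u_a)\phi_\omega(v_a)$. The ball of radius $R$ in its RKHS consists of the functions
\begin{equation}\label{eq:rkhs}
h(u)=\E_{\bom}\Big[c(\bom)\prod_{a=1}^k\phi_{\omega_a}(u_a)\Big],\qquad \E\,c(\bom)^2\le R^2,
\end{equation}
where $\bom=(\omega_1,\dots,\omega_k)$ has independent entries \citep[see][]{bach}. Only this representation will be used. Random cosines give the Gaussian and Laplacian kernels, up to a factor $2^{-k}$. If $\calX=\{-1,1\}$ and $\phi_\omega(s)$ is $1$ or $s$ with equal probability, then every link satisfies \eqref{eq:rkhs} with $R=2^{k/2}$.

Fix also a reference distribution $\nu$ on $\calX$, and let $T\sim\nu$. Write $\bx^{\ell\leftarrow s}$ for $\bx$ with its $\ell$th entry replaced by $s$. We use the gradient in the integrated form
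\[
D_\ell\eta(\bx)=\eta(\bx)-\E_T\,\eta(\bx^{\ell\leftarrow T}).
\]
For smooth $\eta$ on a box this equals $\E_T\int_T^{x_\ell}\partial_\ell\eta(\bx^{\ell\leftarrow s})\,ds$. It also makes sense for discrete predictors, and $D_\ell\eta_J=0$ when $\ell\notin\calA$.

Classical gradient learning weights the observations by a kernel in all $p$ coordinates. We use weights in a few coordinates at a time. Let $S$ be a set of fewer than $k$ variables selected so far, and let $\ell\notin S$ be a candidate. A \emph{random factor} is a function $\bx\mapsto\phi_\omega(x_m)$ in which $m$ is independent of $\omega$, and is uniform on $[p]$ with probability $1/2$ and uniform on $S\cup\{\ell\}$ otherwise. We need three kinds of random functions.
\begin{itemize}
\item A \emph{contrast} is $b(s)=\{\phi_\omega(s)-\phi_\omega(T)\}/2$, with $\omega$ and $T$ independent.
\item A \emph{local weight} $g$ is a product of $k-1$ independent random factors. It is replaced by $0$ if one of them uses the coordinate $\ell$.
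\item A \emph{decoy} $f$ is a product of $k$ independent random factors.
\end{itemize}
All three are bounded by one. The weighted gradient and its size are
\[
\Gamma(b,g)=\E\big[b(X_\ell)\,g(\bX)\,D_\ell\eta_J(\bX)\big],\qquad G(g)=\{\E_b\,\Gamma(b,g)^2\}^{1/2},
\]
where the first expectation is over $\bX$ only. Both are at most $2$ in absolute value.

\begin{definition}\label{def:visible}
Let $\theta,\delta\in(0,1)$. The variable $\ell$ is \emph{$(\theta,\delta)$-visible from $S$} if $\Pr_g\{G(g)>\theta\}>\delta$. The set $S$ is \emph{$(\theta,\delta)$-closed} if $|S|=k$ or if no variable is visible from it.
\end{definition}

Only informative variables can be visible. The parameter $\theta$ will govern the sample size, and $\delta$ the amount of search.

We record one property of random factors. Put $\kappa=(2k)^{-k}$. Consider a product of $k$ or $k-1$ independent features in which some coordinates are prescribed elements of $S\cup\{\ell\}$ and the others are independent and uniform on $[p]$. Then
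\begin{equation}\label{eq:dom}
\text{its law is at most $\kappa^{-1}$ times that of a product of equally many random factors.}
\end{equation}
Indeed, $m$ takes each value in $S\cup\{\ell\}$ with probability at least $1/(2k)$, and each value in $[p]$ with probability at least $1/(2p)$.

\section{Computing algorithm}\label{sec3}

\subsection{Balancing Algorithm}

In classification the function is not observed, and Kang and Shin therefore fit it together with its gradient. We avoid fitting it. Draw independent $T_1,\dots,T_n\sim\nu$. For a candidate $\ell$, a contrast $b$ and a vector $\bw\in\mathbb{R}^n$, define the imbalance
\[
\Delta(\bw;f,g)=\frac1n\sum_{i=1}^n g(\bx_i)\Big[w_if(\bx_i)-b(x_{i\ell})\big\{f(\bx_i)-f(\bx_i^{\ell\leftarrow T_i})\big\}\Big].
\]
It is linear in $f$. We estimate $\Gamma(b,g)$ by $\hat\Gamma(\bw,g)=n^{-1}\sum_iw_ig(\bx_i)y_i$, which satisfies
\begin{align}\label{eq:decomp}
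\hat\Gamma(\bw,g)={}&\frac1n\sum_{i=1}^n b(x_{i\ell})g(\bx_i)\big\{\eta_J(\bx_i)-\eta_J(\bx_i^{\ell\leftarrow T_i})\big\}\nonumber\\
&+\frac1n\sum_{i=1}^nw_ig(\bx_i)\{y_i-\eta_J(\bx_i)\}+\Delta(\bw;\eta_J,g).
\end{align}
The first term has mean $\Gamma(b,g)$ and the second is noise. To make the third small for every placement, we would have to impose about $p^k$ constraints. Instead we balance random decoys. Since $\bw$ is computed without the labels, the features that make up $\eta_J$ behave like further decoys.

The inputs are $k$, two constants $R,M\ge1$, and $\theta,\delta,\eps\in(0,1)$. Put $t=\theta/(20R)$. A decoy $f$ \emph{violates} $\bw$ if $|\Delta(\bw;f,g)|>2t$ for some $g$ in the current list of local weights. In that case we take one such $g$ and update
\begin{equation}\label{eq:update}
w_i\leftarrow\mathrm{clip}_{[-2M,2M]}\big[w_i-t\,\mathrm{sign}\{\Delta(\bw;f,g)\}\,f(\bx_i)g(\bx_i)\big],\qquad i=1,\dots,n.
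\end{equation}

\subsection{Balancing Algorithm With Sequential Discarding}

An error probability of order $1/p$ requires about $p$ decoys for each candidate. Most candidates can be discarded much earlier, so we double the number of decoys from one level to the next and discard as we go. This plays the role of the strong rule \citep{tibshirani} in the algorithm of Kang and Shin. Set
\begin{gather*}
\eps_1=\frac{\eps}{6k2^k},\qquad N_g=\Big\lceil\frac{\log(1/\eps_1)}{\delta}\Big\rceil,\qquad N_b=\Big\lceil\frac{6\log(1/\eps_1)}{\theta^2}\Big\rceil,\\
U=\Big\lceil\frac{4M^2}{t^2}\Big\rceil,\qquad L=\Big\lceil\frac{U(U+1)N_b}{\kappa\eps_1}\Big\rceil,\qquad \bar r=\lceil\log_2p\rceil .
\end{gather*}

\begin{algorithm}[!htbp]
\caption{Test of a candidate $\ell$ given $S$}\label{ag1}
\begin{enumerate}
\item Draw $N_g$ local weights and $N_b$ contrasts, all independently.
\item For each contrast $b$, set $\bw=\mathbf{0}$. For the levels $r=1,\dots,\bar r$, until $b$ is discarded:
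\begin{enumerate}
\item[2.1] Draw decoys one at a time and apply \eqref{eq:update} at each violation, until $2^rL$ consecutive decoys cause no violation. If a $(U+1)$th violation occurs, counting over all levels, discard $b$.
\item[2.2] If $\max_g|\hat\Gamma(\bw,g)|\le\theta/4$, discard $b$.
\end{enumerate}
\item Accept $\ell$ if some contrast was never discarded.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[!htbp]
\caption{Variable selection}\label{ag2}
\begin{enumerate}
\item Set $S=\emptyset$.
\item Run Algorithm~\ref{ag1} for every $\ell\notin S$. If some are accepted, add one of them, chosen at random, to $S$.
\item If none was accepted or $|S|=k$, return $\hat\calA=S$. Otherwise go to Step 2.
\end{enumerate}
\end{algorithm}

In the running times below, an arithmetic operation, a random draw and an evaluation of $\phi_\omega$ each cost one unit.

\section{Theoretical Analysis}\label{sec4}

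We use the following conditions.
\begin{itemize}
\item[$A1.$] The placement $J$ is uniform on $[p]^k$. The design $P$ and the link $h$ do not depend on $J$.
\item[$A2.$] The link satisfies \eqref{eq:rkhs}.
\item[$A3.$] For every $\ell$ and every measurable $B\subset\calX^p$, we have $\Pr(\bX^{\ell\leftarrow T}\in B)\le M\,P(B)+\zeta$, where $T\sim\nu$ is independent of $\bX$.
\end{itemize}
Under A1, our statements hold for most placements of a given link on a given design. Both $P$ and $h$ may change with $p$. A2 is a smoothness condition in $k$ variables only. A3 is the overlap condition. It holds with $\zeta=0$ if the conditional law of $X_\ell$ given the other predictors is at least $\nu/M$. The slack $\zeta$ admits Gaussian designs and the simulation design of Kang and Shin (Section~\ref{sec5}). Throughout, $C$ denotes a sufficiently large absolute constant.

\begin{theorem}\label{thm:alg}
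Suppose that A1 and A2 hold and that
\[
n\ge CM^2R^2\theta^{-2}\Big\{k\log(2k)+\log\frac{pMR}{\theta\delta\eps}\Big\}.
\]
Then, for every design $P$, the following hold with probability at least $1-\eps$ over the placement, the sample and the draws of the algorithm.
\begin{enumerate}
\item[(i)] $\hat\calA\subset\calA$.
\item[(ii)] The running time is at most $\delta^{-1}np\log p\cdot(2k)^{Ck}\{MR/(\theta\eps)\}^C$.
\item[(iii)] If A3 holds with $\zeta\le\theta/(40R)$, then $\hat\calA$ is $(\theta,\delta)$-closed.
\end{enumerate}
\end{theorem}

Part (i) controls the familywise error rate, averaged over the placement, with no condition on the design. Overlap matters only for power. We next define the procedures with which the method competes.

\begin{definition}
Let $q\ge1$ and $\tau\in(0,1]$. A \emph{$(q,\tau)$-procedure} adaptively submits at most $q$ functions $\psi\in L^2(P)$ with $\|\psi\|\le1$, and then outputs a list of variables. An answer to $\psi$ is \emph{admissible} if it is within $\tau$ of $\E\{Y\psi(\bX)\}=\langle\psi,\eta_J\rangle$. The procedure may depend on $P$ and $h$ in any way, and its computation is unlimited. We write $\calL(J)$ for the set of variables that it lists under every admissible sequence of answers.
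\end{definition}

Because the label is binary, any query bounded by one has the form $\psi_0(\bx)+y\psi_1(\bx)$ with $|\psi_1|\le1$, and $\E\psi_0(\bX)$ is known to the procedure. The definition therefore covers the usual SQ model. The bounds below hold for each value of a random seed, so they also cover randomized procedures.

Given $q$, $\tau$ and $\eps\in(0,1)$, put
\begin{equation}\label{eq:tuning}
\alpha=\Big(\frac{\eps}{k2^k}\Big)^{k+1},\qquad\theta=\frac{\tau^2}{64k^2R},\qquad\delta=\frac{\kappa\theta^2\alpha^3}{600k^2q}.
\end{equation}

\begin{theorem}\label{thm:sq}
Suppose that A1 and A2 hold, and let $P$ be any design. Consider a $(q,\tau)$-procedure whose lists have at most $\alpha p/6$ elements. With probability at least $1-\eps-k^2/p$ over $J$, every $(\theta,\delta)$-closed subset of $\calA$ contains $\calA\cap\calL(J)$.
\end{theorem}

For product designs, lower bounds of this kind come from an orthogonal decomposition of the link. No such decomposition is available here. The label may be strongly correlated with many noninformative variables, and the order in which variables become visible may change with $J$. We show instead that, among the placements at which the gradient is invisible, there is a large set on which every query is nearly constant.

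The two theorems give the main result.

\begin{theorem}\label{thm:main}
Suppose that A1--A3 hold with $\zeta\le\tau^2/(2560k^2R^2)$. Run Algorithm~\ref{ag2} with the parameters \eqref{eq:tuning} and with
\[
n\ge Ck^4M^2R^4\tau^{-4}\Big\{k^2+k\log\frac1\eps+\log\frac{pqMR}{\tau}\Big\}.
\]
Consider any $(q,\tau)$-procedure whose lists have at most $\alpha p/6$ elements. With probability at least $1-2\eps-k^2/p$,
\[
\calA\cap\calL(J)\ \subset\ \hat\calA\ \subset\ \calA,
\]
and the running time is at most $npq\log p\cdot(MR/\tau)^C(2^k/\eps)^{Ck}$.
\end{theorem}

The algorithm is given the budget $(q,\tau)$ and nothing else about its competitor. Theorem~\ref{thm:main} needs no minimal signal strength, and it applies when only some of the variables can be found. When all of them can be found, we obtain selection consistency.

\begin{corollary}\label{cor}
Fix $k$, $R$ and $M$, and let $p\to\infty$ under A1--A3 with $\zeta\le\tau^2/(2560k^2R^2)$. Here $q$ and $\tau$ may depend on $p$. Suppose that some $(q,\tau)$-procedure with lists of size $o(p)$ satisfies $\Pr\{\calA\subset\calL(J)\}\to1$. There is a constant $C'=C'(k,R,M)$ such that, if $n\ge C'\tau^{-4}\log(pq/\tau)$ and $\eps\to0$ slowly enough, then
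\[
\Pr(\hat\calA=\calA)\to1 .
\]
With probability tending to one, the running time is $O(npq\,\tau^{-C}\log^2p)$.
\end{corollary}

For constant $\tau$ and polynomial $q$, the sample size is $O(\log p)$. This order is necessary for a nonconstant link, since $n$ labels carry at most $n$ bits about $J$. Up to logarithms, the running time is then that of evaluating $q$ queries which each read the whole sample.

Visibility is also sufficient for SQ procedures. Under the condition of Theorem~\ref{thm:alg}(iii), Lemma~\ref{lem:rep} in the Appendix expresses $\Gamma(b,g)$, up to $\zeta$, as the correlation of $Y$ with a function bounded by $2M$. A procedure that knows $P$ can thus estimate it to within less than $\theta/4$ by a query of tolerance $\theta/(16M)$. With $kpN_gN_b$ such queries it reaches a closed subset of $\calA$ with high probability. Together with Theorem~\ref{thm:sq}, this shows that, for fixed $k$ and $\eps$, visibility characterizes SQ support recovery up to polynomial factors.

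\section{Examples}\label{sec5}

\subsection{Designs With Overlap}

For binary predictors whose conditional probabilities given the others lie in $[c,1-c]$, A3 holds with $\nu$ uniform, $M=1/(2c)$ and $\zeta=0$. No graphical structure is needed, and A2 holds for every link.

Next let $P$ be centered Gaussian with unit variances, and suppose that each conditional variance given the other predictors is at least $v>0$. Take $\nu=N(0,1)$. The density of $\bX^{\ell\leftarrow T}$ relative to $P$ is at most $\exp\{(x_\ell-m_\ell)^2/(2v)\}$, where $m_\ell$ is the conditional mean. The variable $T-m_\ell$ is centered Gaussian with variance at most $2$. So this density, evaluated at $\bX^{\ell\leftarrow T}$, exceeds $M$ with probability at most $M^{-v/2}$, and A3 holds with $\zeta=M^{-v/2}$. No upper bound on the eigenvalues and no irrepresentable condition is needed.

\citet{kang} simulate $X_\ell=(Z_\ell+Z_0)/2$ with independent $Z_0,\dots,Z_p$ uniform on $(-2,2)$. With probability $1-\zeta$ over $Z_0$, the conditional density of $X_\ell$ equals $1/2$ on $[-\zeta,\zeta]$. So for any $\zeta\in(0,1)$, A3 holds with $\nu$ uniform on this interval and $M=1/\zeta$.

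On that design consider the pure interaction $h(u)=\prod_a(u_a/2)$, which lies in the RKHS of the Laplacian kernel on $[-2,2]^k$. Let $\bar X$ be the average of the predictors, so that $\bar X=Z_0/2+O(p^{-1/2})$ in $L^2$. When $J$ has distinct entries,
\[
\E\big[Y(X_\ell-\bar X)\bar X^{k-1}\big]=\frac{\mathbf{1}\{\ell\in\calA\}}{3\cdot2^k(2k-1)}+O_k(p^{-1/2}).
\]
Hence $p$ queries of constant tolerance suffice. By Corollary~\ref{cor}, for every fixed $k$ our method selects $\calA$ from $O(\log p)$ observations in time $p^2\log^{O(1)}p$, although it is not told about the common factor. Since the design is exchangeable, this holds at each placement with distinct entries. With independent predictors having the same marginals, SQ recovery requires $q/\tau^2$ of order $p^k$ \citep{joshi}.

\subsection{Necessity of Random Placement}

If the design may be adapted to the informative set, then knowing the design can be worth an arbitrarily large power of $p$.

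\begin{proposition}\label{prop}
Fix $k\ge2$, and let $\calX=\{-1,1\}$ and $h(u)=u_1\cdots u_k$. There are a constant $c_k>0$ and designs $P_A$, indexed by the $k$-subsets $A$ of $[p]$ and satisfying A3 with $M=2$ and $\zeta=0$, with the following properties.
\begin{enumerate}
\item[(i)] For each $P_A$, some $(2^kp,c_k)$-procedure with lists of size at most $2k$ has $\calA\subset\calL(J)$ for every $J$ with distinct entries.
\item[(ii)] Consider an algorithm that does not know $A$ and asks for $q$ expectations $\E\chi(\bX,Y)$, $|\chi|\le1$, with tolerance $\tau$. Suppose that for every $A$ it outputs at most $p/2$ variables, including all of $A$, when the design is $P_A$ and $\calA=A$. Then $q/\tau^2\ge c_kp^{\lceil k/2\rceil}$.
\end{enumerate}
\end{proposition}

\section{Conclusion}\label{sec6}

For RKHS links on random supports and designs with overlap, locally weighted gradients reveal every variable that statistical queries can reveal, at a polynomially related cost. One algorithm exploits this without knowing the design or the link. Any large-margin classifier can then be fitted to the selected variables.

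Several limitations remain. Our sample size is of order $\tau^{-4}$, whereas one bounded query can be answered from about $\tau^{-2}$ observations. We do not know whether this loss is necessary when the design is unknown. The running time has a factor $2^{O(k^2)}$ and large constants, and we make no claim about practical performance. The optimality is relative to SQ procedures and not to all algorithms. Finally, we select the variables of the conditional probability. The Bayes rule may depend on fewer, and we have not treated that target.

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

\subsection{Proof of Theorem \ref{thm:alg}}

We first show that overlap provides bounded balancing weights in the population.

\begin{lemma}\label{lem:rep}
Under A3, for each $\ell$ and each contrast $b$ there is a function $W$ with $|W|\le2M$ such that
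\[
\big|\E[W(\bX)g(\bX)f(\bX)]-\E[b(X_\ell)g(\bX)D_\ell f(\bX)]\big|\le\zeta
\]
whenever $|f|\le1$, $|g|\le1$ and $g$ does not depend on $x_\ell$.
\end{lemma}

\begin{proof}
Let $Q$ be the law of $\bX^{\ell\leftarrow T}$. By A3, the positive part $Q'$ of $Q-MP$ has mass at most $\zeta$, and $Q-Q'$ has a density $\rho\in[0,M]$ relative to $P$. Let $\bar b$ be a version, bounded by one, of the conditional mean of $b(X_\ell)$ given the other predictors. Neither $g$ nor $\bar b$ depends on $x_\ell$, so
\[
\E[b(X_\ell)g(\bX)f(\bX^{\ell\leftarrow T})]=\int\bar bgf\,dQ=\int\rho\bar bgf\,dP+\int\bar bgf\,dQ'.
\]
Take $W(\bx)=b(x_\ell)-\rho(\bx)\bar b(\bx)$.
\end{proof}

Each pair $(\ell,S)$ is tested at most once. We may therefore draw the randomness of Algorithm~\ref{ag1} in advance, independently for all pairs. For each pair and each of its contrasts, consider the \emph{label-free run}, in which Step 2.2 is omitted. The actual run agrees with it until the contrast is discarded. The label-free runs are independent of $J$.

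Fix $I\subset[k]$ and condition on $J_I=(J_a)_{a\in I}$. Let $S=\{J_a:a\in I\}$, and suppose that $|S|<k$. For $\ell\notin S$, call $(\ell,b,r)$ \emph{biased} if the label-free run completes level $r$ with a vector $\bw$ for which $\max_g|\Delta(\bw;\eta_J,g)|>3Rt$. Here $b$ refers to one of the $N_b$ drawn contrasts.

The next lemma adapts the standard passage from a bound on mistakes to a bound on error probability \citep{angluin}.

\begin{lemma}\label{lem:bias}
Given $J_I$, each triple $(\ell,b,r)$ is biased with probability at most $\eps_1/(N_b2^r)$. The same bound holds if we also condition on $J_a=\ell$ for one $a\notin I$.
\end{lemma}

\begin{proof}
Let $v(\bw)$ be the probability that a fresh decoy violates $\bw$. During level $r$ the run holds at most $U+1$ successive vectors. Given the past, a vector with violation probability $v$ ends the level with probability $(1-v)^{2^rL}$, and $v(1-v)^{2^rL}\le1/(2^rL)$. Hence the final vector of the level satisfies
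\[
\E\big[v(\bw)\,\mathbf{1}\{\text{level $r$ is completed}\}\big]\le\frac{U+1}{2^rL}.
\]
Put $f_{\bom}(\bx)=\prod_a\phi_{\omega_a}(x_{J_a})$, and let $\pi$ be the probability over $\bom$ that $f_{\bom}$ violates $\bw$. Under either conditioning, the remaining entries of $J$ are uniform and independent of the run. By \eqref{eq:dom}, the mean of $\pi$ over these entries is at most $v(\bw)/\kappa$. By Markov's inequality, the probability that the level is completed with $\pi>t^2/(4M^2)$ is at most
\[
\frac{U(U+1)}{\kappa2^rL}\le\frac{\eps_1}{N_b2^r}.
\]
Now suppose that $\pi\le t^2/(4M^2)$. We have $|\Delta(\bw;f_{\bom},g)|\le2M+2\le4M$. So \eqref{eq:rkhs}, linearity and the Cauchy--Schwarz inequality give, for every drawn $g$,
\[
\Delta(\bw;\eta_J,g)^2\le R^2\,\E_{\bom}\Delta(\bw;f_{\bom},g)^2\le R^2(4t^2+16M^2\pi)\le8R^2t^2.
\]
The triple is then not biased.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
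Keep $I$ and $S$ as above. We list five events and bound the probability that each fails.

\emph{Event 1.} For all $\ell\notin S$, all drawn $b$ and $g$, and the final vectors of all completed label-free levels, the first term of \eqref{eq:decomp} is within $t$ of $\Gamma(b,g)$ and the second is at most $t$ in absolute value. Under the hypothesis of (iii), which says $\zeta\le t/2$, we also require $|\Delta(\bw^*;f,g)|\le t$ for the first $4(U+1)Lp$ decoys of each run. Here $w_i^*=W(\bx_i)$, with $W$ from Lemma~\ref{lem:rep}. No run uses more decoys than this, since level $r$ uses at most $(U+1)2^rL$.

Each requirement concerns an average of independent terms bounded by $4M$, and allows a deviation of at least $t/2$ from the mean. For the second term of \eqref{eq:decomp} we condition on everything except the labels. For the others we condition on $J$ and the drawn functions. By Hoeffding's inequality, each requirement fails with probability at most $2\exp\{-nt^2/(128M^2)\}$. There are at most $6(U+1)Lp^2N_gN_b$ requirements. The assumed sample size makes the total at most $\eps_1$.

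\emph{Event 2.} No triple $(\ell,b,\bar r)$ is biased. By Lemma~\ref{lem:bias}, this fails with probability at most $p\eps_12^{-\bar r}\le\eps_1$.

\emph{Event 3.} No triple $(J_a,b,r)$ with $J_a\notin S$ is biased. By the second part of Lemma~\ref{lem:bias}, this fails with probability at most $k\eps_1\sum_{r\ge1}2^{-r}=k\eps_1$.

\emph{Event 4.} The sum of $2^r$ over all biased triples is at most $p\bar r$. The mean of this sum is at most $p\bar r\eps_1$, so this fails with probability at most $\eps_1$.

\emph{Event 5.} Every variable visible from $S$ has a drawn pair with $|\Gamma(b,g)|>\theta/2$. Given $J$, there are at most $k$ such variables. For each of them, some drawn $g$ has $G(g)>\theta$, except with probability $(1-\delta)^{N_g}\le\eps_1$. For such a $g$, the bound $|\Gamma|\le2$ gives
\[
\Pr\nolimits_b\{|\Gamma(b,g)|>\theta/2\}\ge3\theta^2/16\ge\theta^2/6.
\]
So some drawn $b$ works, except with probability $\eps_1$. Event 5 fails with probability at most $2k\eps_1$.

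The total is at most $(3k+3)\eps_1\le\eps2^{-k}$. With probability at least $1-\eps$, all five events hold for all $I$ with $|S|<k$, and we assume this from now on.

Suppose that the current set $S$ of Algorithm~\ref{ag2} is contained in $\calA$. Then $S=\{J_a:a\in I\}$ for some $I$. If $\ell\notin\calA$, the first term of \eqref{eq:decomp} is zero. At a completed level that is not biased we then have $|\hat\Gamma|\le t+3Rt<\theta/4$ for every $g$, and the contrast is discarded. By Event 2, $\ell$ is not accepted. Part (i) follows by induction.

For one pair $(\ell,b)$, level $r$ costs $O(2^rULnN_gk)$. Every pair enters level 1, and the pairs with $\ell\in\calA$ may enter all levels. Any other pair enters level $r+1$ only if it is biased at level $r$. By Event 4, the sum of $2^r$ over all levels entered in one round is $O(kpN_b+p\bar r)$. There are at most $k$ rounds, so the total cost is $O(k^3ULN_gN_b\,np\bar r)$. This gives (ii).

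For (iii), we first check that a $(U+1)$th violation never occurs. This is the perceptron argument. Let $\langle\cdot,\cdot\rangle_n$ be the Euclidean inner product divided by $n$. At a violation put $z_i=\mathrm{sign}\{\Delta(\bw;f,g)\}f(\bx_i)g(\bx_i)$. Then $\|z\|_n\le1$ and
\[
\langle\bw-\bw^*,z\rangle_n\ge|\Delta(\bw;f,g)|-|\Delta(\bw^*;f,g)|>t.
\]
Clipping does not increase the distance to $\bw^*$. So each update lowers $\|\bw-\bw^*\|_n^2$ by more than $2t^2-t^2=t^2$. The initial value is at most $4M^2$, and there are at most $U$ violations.

Now let $\ell$ be visible from $S$, and take the pair $(b,g)$ of Event 5. Since $\ell\in\calA$, Events 1 and 3 show that at every level
\[
|\hat\Gamma(\bw,g)|>\theta/2-2t-3Rt\ge\theta/4.
\]
Thus $\ell$ is accepted, and Algorithm~\ref{ag2} stops only at a closed set.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sq}}

Fix a proper subset $I$ of $[k]$, and fix distinct values $j_a$ for $a\in I$. Let $S$ be the set of these values. Call the other $m=k-|I|$ positions \emph{free}. We identify the placements that extend $j_I$ with points of $[p]^m$, and write $\mu$ for the uniform probability measure on them.

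Let $E$ be any set of such placements that have distinct entries and at which $S$ is $(\theta,\delta)$-closed. For $j\in E$ and a free position $a$, put $d_{j,a}=D_{j_a}\eta_j$. Let $\sigma=\tau/(4k)$, so that $\sigma^2=4R\theta$.

The first lemma says that an invisible gradient is rarely correlated with any fixed query, however complicated. Its proof uses the near-orthogonality argument familiar from SQ lower bounds \citep{blum,szorenyi}.

\begin{lemma}\label{lem:bessel}
For $\|\psi\|\le1$, let $B(\psi)$ be the set of $j\in E$ such that $|\langle\psi,d_{j,a}\rangle|>\sigma$ for some free $a$. Then
\[
\mu\{B(\psi)\}\le\frac{4k\delta}{3\kappa\theta^2}=\frac{\alpha^3}{450kq}.
\]
\end{lemma}

\begin{proof}
Fix a free position $a$ and a variable $\ell\notin S$. Let $B$ be the set of $j\in E$ with $j_a=\ell$ and $|\langle\psi,d_{j,a}\rangle|>\sigma$. Let $v$ be its conditional measure given $j_a=\ell$. It suffices to prove $v\le4\delta/(3\kappa\theta^2)$, and we may assume $v>0$.

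Let $j,j'$ be independent and uniform on $B$, and let $s_j$ be the sign of $\langle\psi,d_{j,a}\rangle$. Then $\sigma<\langle\psi,\E_js_jd_{j,a}\rangle\le\|\E_js_jd_{j,a}\|$. Squaring twice gives
\begin{equation}\label{eq:fourth}
\sigma^4<\E_{j,j'}\langle d_{j,a},d_{j',a}\rangle^2 .
\end{equation}

By \eqref{eq:rkhs}, $d_{j',a}(\bx)=2\,\E_{\bom,T}[c(\bom)b(x_\ell)g_{j'}(\bx)]$, where
\[
b(s)=\tfrac12\{\phi_{\omega_a}(s)-\phi_{\omega_a}(T)\},\qquad g_{j'}(\bx)=\prod_{a'\ne a}\phi_{\omega_{a'}}(x_{j'_{a'}}).
\]
Here $b$ is a contrast, it is independent of $g_{j'}$, and $g_{j'}$ does not use the coordinate $\ell$. Let $\Gamma_j$ and $G_j$ denote $\Gamma$ and $G$ at the placement $j$. The Cauchy--Schwarz inequality gives
\[
\langle d_{j,a},d_{j',a}\rangle^2=4\big(\E_{\bom,T}[c(\bom)\Gamma_j(b,g_{j'})]\big)^2\le4R^2\,\E_{\bom}G_j(g_{j'})^2\le4R^2\big[\theta^2+4\Pr\nolimits_{\bom}\{G_j(g_{j'})>\theta\}\big].
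\]
At the placement $j$, the variable $\ell$ is not visible from $S$. By \eqref{eq:dom}, the mean of the last probability over $j'\in B$ is therefore at most $\delta/(\kappa v)$. Now \eqref{eq:fourth} gives
\[
16R^2\theta^2<4R^2\theta^2+\frac{16R^2\delta}{\kappa v},
\]
which is the required bound.
\end{proof}

Lemma~\ref{lem:bessel} controls the change in a query when one entry of the placement changes. The set $E$ may be small and disconnected under such changes, so we pass to a well-connected part of it. This part must be chosen before the queries. We combine a count of paths, as in \citet{katz}, with dependent random choice \citep{fox}.

\begin{lemma}\label{lem:median}
Let $E\subset[p]^m$, where $1\le m\le k$ and $\mu(E)^{m+1}\ge\alpha$. There are sets $V'\subset V\subset E$ with $\mu(V')>\alpha/3$ and the following property. Let $B\subset E$ have measure $\beta\le\alpha^3/(448k)$. Let $F:E\to\mathbb{R}$ change by at most $2\sigma$ between any two points of $E\setminus B$ that differ in one entry. Then $F(j)$ is within $4k\sigma$ of a median of $F$ on $V$, fixed in advance, for all $j\in V'$ outside a set of measure at most $64k\beta/\alpha^2$.
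\end{lemma}

\begin{proof}
The \emph{path} from $j$ to $j'$ consists of the points
\[
z^s=(j'_1,\dots,j'_s,j_{s+1},\dots,j_m),\qquad s=0,\dots,m.
\]
Write $j\to j'$ if the whole path lies in $E$.

\emph{Counting paths.} Draw $z^0$ uniformly from $E$. Obtain $z^s$ from $z^{s-1}$ by redrawing its $s$th entry uniformly among the values that keep it in $E$. Each $z^s$ is then uniform on $E$. For a uniform point of $E$, the entropy of one entry given the others is at least $\log|E|-(m-1)\log p=\log\{\mu(E)p\}$. So the whole sequence has entropy at least $\log\{\mu(E)^{m+1}p^{2m}\}$. The sequence is determined by the pair $(z^0,z^m)$, and $z^0\to z^m$. Hence at least a fraction $\alpha$ of all pairs satisfy $j\to j'$.

\emph{Choosing $V$.} Put $\gamma=\alpha^2/16$. Call a pair $(j,\tilde j)$ \emph{weak} if $\mu\{j':j\to j',\ \tilde j\to j'\}<\gamma$. For uniform $j'$, let $V=\{j:j\to j'\}\subset E$, and let $\xi$ be the product measure of the weak pairs in $V\times V$. Then $\E\mu(V)^2\ge\alpha^2$ and $\E\xi\le\gamma$. So we can fix $j'$ with
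\[
\mu(V)^2-8\xi\ge\alpha^2/2.
\]
For this choice, $\mu(V)>2\alpha/3$ and $\xi\le\mu(V)^2/8$. Let $V'$ be the set of points of $V$ that form a weak pair with at most a quarter of $V$. By Markov's inequality, $\mu(V')\ge\mu(V)/2>\alpha/3$.

\emph{Concentration.} Call $j$ \emph{spoiled} if the path from $j$ to a uniform point meets $B$ with probability at least $\gamma/2$. Each point on the path between two independent uniform points is uniform. So the spoiled points have measure at most
\[
\frac{2(m+1)\beta}{\gamma}\le\frac{64k\beta}{\alpha^2}\le\frac\alpha7<\frac{\mu(V)}4.
\]
If $j$ and $\tilde j$ are unspoiled and their pair is not weak, then they have paths in $E\setminus B$ to a common endpoint. This gives $|F(j)-F(\tilde j)|\le4m\sigma$. For an unspoiled $j\in V'$, this holds for more than half of the points $\tilde j\in V$. Every median of $F$ on $V$ is therefore within $4k\sigma$ of $F(j)$.
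\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sq}]
The entries of $J$ are distinct except with probability at most $k^2/p$. Suppose that the conclusion fails at a placement $j$ with distinct entries. Then there are $I\subset[k]$ and $a_0\notin I$ such that $\{j_a:a\in I\}$ is closed and $j_{a_0}\in\calL(j)$. There are at most $k2^k$ pairs $(I,a_0)$. It suffices to show that, for each of them, these placements have probability at most $\eps/(k2^k)$.

Suppose not. We can then fix $j_I$ so that the set $E\subset[p]^m$ of such placements has $\mu(E)>\eps/(k2^k)$. In particular $\mu(E)^{m+1}\ge\alpha$. Take $V$ and $V'$ from Lemma~\ref{lem:median}.

Answer each query $\psi$ by a median on $V$ of the function $F_\psi(j)=\langle\psi,\eta_j\rangle$. These answers do not depend on the free entries of the placement. They determine one sequence of at most $q$ queries and one output list $\calL_0$.

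If $j,j'\in E$ differ only at the free position $a$, then
\[
\eta_j-d_{j,a}=\eta_{j'}-d_{j',a},
\]
because both sides are the link with its $a$th argument averaged over $\nu$. If neither point is in $B(\psi)$, it follows that $|F_\psi(j)-F_\psi(j')|\le2\sigma$.

Apply Lemmas~\ref{lem:bessel} and~\ref{lem:median} to each query, and recall that $4k\sigma=\tau$. All the answers are admissible at every $j\in V'$ outside a set of measure at most
\[
q\cdot\frac{64k}{\alpha^2}\cdot\frac{\alpha^3}{450kq}<\frac\alpha7.
\]
The remaining points of $V'$ have measure greater than $\alpha/3-\alpha/7>\alpha/6$. Each of them satisfies $j_{a_0}\in\calL(j)\subset\calL_0$. But $\mu\{j:j_{a_0}\in\calL_0\}=|\calL_0|/p\le\alpha/6$, a contradiction.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor}}

With the parameters \eqref{eq:tuning}, the bound on $\zeta$ is exactly $\theta/(40R)$. Moreover,
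\[
\log(1/\delta)=O\{k^2+k\log(1/\eps)+\log(qR/\tau)\}.
\]
So Theorem~\ref{thm:alg} applies. With probability at least $1-\eps$, the set $\hat\calA$ is a closed subset of $\calA$, and substituting \eqref{eq:tuning} in part (ii) gives the running time. By Theorem~\ref{thm:sq}, every such subset contains $\calA\cap\calL(J)$, except with probability $\eps+k^2/p$. This proves Theorem~\ref{thm:main}.

For Corollary~\ref{cor}, let $\eps\to0$ so slowly that, for large $p$, the lists have at most $\alpha p/6$ elements and $\eps^{-Ck}\le\log p$. Then apply Theorem~\ref{thm:main}. \qed

\subsection{Proof of Proposition \ref{prop}}

Put $\lambda=1/(3k)$ and $d=\lceil k/2\rceil-1$, and write $\bx^B=\prod_{\ell\in B}x_\ell$. Under $P_A$, let the coordinates outside $A$ have mean $\lambda$ and be independent of each other and of $\bx_A$. Let $\bx_A$ have density
\[
\sum_{B\subset A,\ |B|\le d}\lambda^{|B|}\bx^B
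\]
relative to the uniform law. This density differs from one by at most $e^{1/3}-1<1/2$. So all conditional probabilities of a single coordinate are at least $1/4$, and A3 holds with $\nu$ uniform, $M=2$ and $\zeta=0$.

For (i), query $\bx^B(x_\ell-\lambda)$ for all $B\subset A$ and $\ell\notin A$. These functions have norm at most one. The correlation with $Y$ is zero if $\ell\notin\calA$. If $\ell\in\calA$ and $B=A\cap\calA$, it equals $(1-\lambda^2)\lambda^{|\calA\setminus A|-1}\ge\lambda^k$. Tolerance $\lambda^k/3$ therefore identifies $\calA\setminus A$, and we list this set together with $A$.

For (ii), take as null law the one under which all predictors are independent with mean $\lambda$, and $Y$ is an independent uniform sign. Let $1+r_A$ be the likelihood ratio, relative to the null, of the law of $(\bX,Y)$ with design $P_A$ and $Y=\bX^A$. The function $r_A$ depends only on $(\bx_A,y)$, and it is bounded by a constant that depends only on $k$.

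Let $B\subset A$ with $|B|\le d$. Under this law, $\E\bX^B=\lambda^{|B|}$ and $\E Y\bX^B=\E\bX^{A\setminus B}=0$, because $k-d>d$. Thus $(\bX_B,Y)$ has its null distribution, and $r_A$ has null conditional mean zero given $(\bX_B,Y)$. Conditioning on $(\bX_{A\cap A'},Y)$ shows that $r_A$ and $r_{A'}$ are orthogonal under the null whenever $|A\cap A'|\le d$.

For each $A$, only a fraction $O_k(p^{-d-1})$ of the sets $A'$ meet $A$ in more than $d$ elements. The largest eigenvalue of the Gram matrix of the $r_A$ is at most its largest absolute row sum. Hence, for any $|\chi|\le1$, the average over $A$ of $(\E_{\rm null}[\chi r_A])^2$ is $O_k(p^{-d-1})$.

Answer every query by its null expectation. By Markov's inequality, these answers are within tolerance for all but a fraction $O_k(q\tau^{-2}p^{-d-1})$ of the sets $A$. The resulting list, if it has at most $p/2$ elements, contains at most half of the sets $A$. So this fraction must be at least $1/2$, which gives $q/\tau^2\ge c_kp^{d+1}$. \qed

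\end{document}
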